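# A Short Convergence Proof for Approximate Weak Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of R. Gribonval and M. Nielsen that the approximate weak greedy algorithm converges in norm, for every dictionary in a real Hilbert space, when the relative errors $\varepsilon_m\in[-1,1]$ stay bounded away from $1$ and $\sum_m t_m(1-\varepsilon_m^2)/m=\infty$. The proof estimates how much one nonnegative quantity decreases in one step, and then sums over the steps. It needs no weak convergence, no subsequences, no Cauchy criterion and no appeal to Hardy's inequality.

Under the same restriction on the errors, the argument also gives explicit error bounds in which the weakness sequence $\{t_m\}$ need not be monotone.

*Key Words:* weak greedy algorithm, matching pursuit, norm convergence, Lyapunov function, nonlinear approximation

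## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space and let $\mathcal D\subset\mathcal H$ be a dictionary, that is, a set of unit vectors whose linear span is dense. A greedy algorithm expands $f\in\mathcal H$ one term at a time, always choosing an element of $\mathcal D$ that is well correlated with the current residual. Gribonval and Nielsen [GN01] introduced the following version, in which both the choice of the element and its coefficient may be inexact.

**Approximate Weak Greedy Algorithm (AWGA).** Fix $\{t_m\}_{m\ge1}\subset[0,1]$ and $\{\varepsilon_m\}_{m\ge1}\subset[-1,1]$. Start from $f_0=f$ and $G_0=0$. For $m=1,2,\ldots$:

1. Choose $g_m\in\mathcal D$ with
$$|\langle f_{m-1},g_m\rangle|\ge t_m\sup_{g\in\mathcal D}|\langle f_{m-1},g\rangle|. \tag{1}$$

2. With $c_m=(1+\varepsilon_m)\langle f_{m-1},g_m\rangle$, set
$$G_m=G_{m-1}+c_mg_m,\qquad f_m=f-G_m .$$

We call AWGA($\mathcal D$) convergent if $\|f_m\|\to0$ for every $f\in\mathcal H$ and every sequence of choices obeying (1).

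*Remark 1.1.* Expanding $\|f_{m-1}-c_mg_m\|^2$ gives
$$\|f_{m-1}\|^2-\|f_m\|^2=(1-\varepsilon_m^2)\langle f_{m-1},g_m\rangle^2. \tag{2}$$
In particular, $\|f_m\|$ is nonincreasing.

For exact coefficients ($\varepsilon_m=0$), convergence is due to Jones [Jo87] when $\inf_m t_m>0$, and to Temlyakov [Tem00] when $\sum_m t_m/m=\infty$. The weakness sequences that guarantee convergence in this case were characterized in [Tem02], and in closed form by Novikov [Nov26]. The main theorem of [GN01] extends the result of [Tem00] to inexact coefficients. Absolute errors were later treated in [GL05].

The proof in [GN01] follows the scheme of Jones and Temlyakov, which has three parts.

- A subsequence of the residuals is shown to converge weakly to zero.
- A lemma of Konyagin and Temlyakov on $\ell^2$-sequences, which rests on Hardy's inequality, selects a sequence of favorable steps.
- Estimates of $\langle f_n-f_m,f_m\rangle$ at those steps show that the residuals form a Cauchy sequence.

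Recent convergence results, such as [ST26, Theorem 5.6], still pass through a selection lemma of this kind and Hardy's inequality.

We replace all three parts by a one-step estimate for
$$V_m=\frac8\delta\,\|f_m\|^2+\frac{B_m^2}{m+1}, \tag{3}$$
where $1-\delta$ is an upper bound for the errors $\varepsilon_m$, and $B_m$ is a constant plus $|c_1|+\cdots+|c_m|$.

The ingredients have a history. Bounding the greedy coefficient from below by means of $B_m$ goes back to DeVore and Temlyakov [DT96]. Temlyakov [Tem07] used such a bound, with an auxiliary approximant of $f$, to prove convergence of greedy expansions in Banach spaces. Our Lemma 2.1 is this known device, in essentially the form found in [BCDD08] and [Tem12, Lemma 3.1]. Differences of $B_m^2/(m+1)$ appear, up to a shift of index, in Elliott's proof of Hardy's inequality [Ell26], [HLP34, Theorem 326]. Our contribution is the observation that the sum (3) decreases at every step, by an amount that yields the theorem directly.

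Section 2 contains the complete proof. Section 3, which is not needed for it, draws two more consequences from the decrease of $V_m$.

## 2. CONVERGENCE OF AWGA FOR AN ARBITRARY DICTIONARY

We first prove the convergence theorem, and then compare the argument with the earlier ones.

### 2.1. The Convergence Theorem

The following is [GN01, Theorem 2.1].

**THEOREM 2.1.** *Let $0<\delta<2$, $\{t_m\}\subset[0,1]$ and $\{\varepsilon_m\}\subset[-1,1-\delta]$. If*
$$\sum_{m=1}^\infty\frac{t_m(1-\varepsilon_m^2)}{m}=\infty, \tag{4}$$
*then AWGA($\mathcal D$) is convergent for every dictionary $\mathcal D$.*

Fix a run of the algorithm and an arbitrary finite combination $h=\sum_i b_ih_i$ of elements $h_i\in\mathcal D$. Write
$$a_m=|c_m|,\qquad \tau_m=(1+\varepsilon_m)t_m,\qquad B_0=\sum_i|b_i|,\qquad B_m=B_{m-1}+a_m .$$
The two lemmas below bound the product $2a_mB_m$ from below and from above.

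**LEMMA 2.1.** *For $m\ge1$,*
$$\tau_m\big(\|f_{m-1}\|^2-\|f-h\|^2\big)\le 2a_mB_m .$$

*Proof.* The vector $u=h-G_{m-1}$ is a combination of dictionary elements whose coefficients have absolute sum at most $B_m$. Since $f-h=f_{m-1}-u$,
$$\|f_{m-1}\|^2-\|f-h\|^2\le2\langle f_{m-1},u\rangle\le 2B_m\sup_{g\in\mathcal D}|\langle f_{m-1},g\rangle| .$$
Multiply by $\tau_m$ and use (1). ∎

**LEMMA 2.2.** *For $m\ge1$,*
$$\frac{2a_mB_m}{m+1}\le 4a_m^2+\frac{B_{m-1}^2}{m}-\frac{B_m^2}{m+1}.$$

*Proof.* By the Cauchy–Schwarz inequality in $\mathbb R^2$,
$$B_m^2+2a_mB_m\le(B_m+a_m)^2=(B_{m-1}+2a_m)^2\le(m+1)\Big(\frac{B_{m-1}^2}{m}+4a_m^2\Big).\qquad∎$$

*Proof of Theorem 2.1.* Since $1-\varepsilon_m\ge\delta\ge\frac\delta2(1+\varepsilon_m)$, identity (2) gives $\|f_{m-1}\|^2-\|f_m\|^2\ge\frac\delta2a_m^2$. By the two lemmas, the quantity (3) therefore satisfies
$$V_{m-1}-V_m\ \ge\ 4a_m^2+\frac{B_{m-1}^2}{m}-\frac{B_m^2}{m+1}\ \ge\ \frac{\tau_m}{m+1}\big(\|f_{m-1}\|^2-\|f-h\|^2\big). \tag{5}$$
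Summing over $m\le n$, and using $\|f_{m-1}\|\ge\|f_n\|$ and $V_n\ge0$, we get
$$V_0\ \ge\ \Lambda_n\big(\|f_n\|^2-\|f-h\|^2\big),\qquad\text{where }\ \Lambda_n=\sum_{m=1}^n\frac{\tau_m}{m+1}. \tag{6}$$
Now $t_m(1-\varepsilon_m^2)/m\le4\tau_m/(m+1)$, so $\Lambda_n\to\infty$ by (4). Hence $\lim_n\|f_n\|\le\|f-h\|$. This holds for every $h$ in the dense set $\operatorname{span}\mathcal D$, so the limit is zero. ∎

*Remark 2.1.* Condition (4) was not used to derive (6). Thus, if $\{\varepsilon_m\}\subset[-1,1-\delta]$ and $\Lambda_n>0$, we have the explicit bound
$$\|f_n\|^2\le\|f-h\|^2+\frac{B_0^2+8\|f\|^2/\delta}{\Lambda_n}.$$

### 2.2. Comparison with Earlier Arguments

Lemma 2.1 compares the residual with a fixed vector $h$. Two distant residuals never have to be compared, and there is no limit vector to identify. This removes the Cauchy argument and the weak convergence.

A proof that combined this known device with the Konyagin–Temlyakov lemma would still have to establish $\sum_m a_mB_m/m<\infty$. The usual route bounds this mixed sum by Cauchy–Schwarz in terms of $\sum_m(B_m/m)^2$, and then quotes Hardy's inequality. Elliott's proof of that inequality in turn bounds $\sum_m(B_m/m)^2$ by the mixed sum and applies Cauchy–Schwarz again. Lemma 2.2 avoids this round trip. Adding the increment $a_m$ to $B_{m-1}$ *twice* puts the mixed term on the small side of a telescoping inequality. That single line supplies everything the earlier proof took from Hardy's inequality, and because it holds at every step, no favorable steps have to be selected.

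## 3. TWO FURTHER CONSEQUENCES

We keep the notation of Section 2. The middle expression in (5) equals
$$\frac{(4m+3)a_m^2-2a_mB_{m-1}+B_{m-1}^2/m}{m+1},$$
and $2a_mB_{m-1}\le2ma_m^2+B_{m-1}^2/(2m)$. So, when $\{\varepsilon_m\}\subset[-1,1-\delta]$, we also have
$$V_{m-1}-V_m\ge2a_m^2+\frac{B_{m-1}^2}{2m(m+1)}. \tag{7}$$

### 3.1. An Exponential Error Bound

The factor $1/\Lambda_n$ in Remark 2.1 can be replaced by an exponential.

**THEOREM 3.1.** *Let $0<\delta<2$, $\{t_m\}\subset[0,1]$ and $\{\varepsilon_m\}\subset[-1,1-\delta]$. For every run of the AWGA, every finite combination $h=\sum_ib_ih_i$ of dictionary elements with $B_0=\sum_i|b_i|$, and every $n\ge1$,*
$$\|f_n\|^2\le\|f-h\|^2+\Big(\|f\|^2+\frac\delta8B_0^2\Big)e^{-\delta\Lambda_n/16}.$$

*Proof.* Put $W_m=V_m-\frac8\delta\|f-h\|^2$. Averaging (5) and (7), and using $\delta\tau_m\le4$, we obtain
$$W_{m-1}-W_m\ge\frac1{m+1}\Big(\frac{\tau_m}2\big(\|f_{m-1}\|^2-\|f-h\|^2\big)+\frac{B_{m-1}^2}{4m}\Big)\ge\frac{\delta\tau_m}{16(m+1)}\,W_{m-1}.$$
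The numbers $q_m=1-\delta\tau_m/(16(m+1))$ are positive, so
$$W_n\le q_1\cdots q_nW_0\le q_1\cdots q_nV_0\le e^{-\delta\Lambda_n/16}\,V_0 .$$
Finally, $\|f_n\|^2-\|f-h\|^2\le\frac\delta8W_n$. ∎

*Remark 3.1.* The rate estimate in [ST26, Theorem 2.3], like its predecessor in [Tem00], comes from a product of powers of $\|f_m\|$ and $B_m$ and assumes that $\{t_m\}$ is nonincreasing. The sum (3) needs no such assumption. On the other hand, our constant in the exponent is small. For $t_m=1$, $\varepsilon_m=0$ and $f=h$, Theorem 3.1 is weaker than the bound $\|f_n\|=O(n^{-1/6})$ of [DT96].

### 3.2. The Dyadic Condition

For exact coefficients, the next result is due to Livshits and Temlyakov [LT01, Theorem 3]. In that case Novikov [Nov26, Theorem 1.3] has shown that condition (8) is also necessary for convergence in all dictionaries. The quantity $V_m$ therefore covers every weakness sequence for which the exact algorithm always converges.

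**THEOREM 3.2.** *Theorem 2.1 remains true with (4) replaced by*
$$\sum_{s=0}^\infty\Big(2^{-s}\sum_{m\in I_s}\tau_m^2\Big)^{1/2}=\infty,\qquad I_s=\{2^s,\ldots,2^{s+1}-1\}. \tag{8}$$

*Proof.* Suppose that $\lim_m\|f_m\|^2=3\kappa>0$, and choose $h\in\operatorname{span}\mathcal D$ with $\|f-h\|^2\le\kappa$. Lemma 2.1 gives $\kappa\tau_m\le a_mB_m$ for all $m$. Since $B_m$ is nondecreasing and $\sum_{m\in I_{s+1}}\frac1{m(m+1)}=2^{-s-2}$,
$$\kappa\Big(2^{-s}\sum_{m\in I_s}\tau_m^2\Big)^{1/2}\le\Big(\sum_{m\in I_s}a_m^2\Big)^{1/2}2^{-s/2}B_{2^{s+1}-1}\le\frac12\sum_{m\in I_s}a_m^2+2\sum_{m\in I_{s+1}}\frac{B_{m-1}^2}{m(m+1)} .$$
By (7), the sum of the right-hand side over $s$ is at most $4V_0$. This contradicts (8). ∎

## 4. CONCLUSION

The convergence theorem of Gribonval and Nielsen follows, under its original hypotheses, from summing the one-step inequality (5). The same quantity $V_m$ gives error bounds for arbitrary weakness sequences (Theorem 3.1) and the dyadic sufficient condition (Theorem 3.2), which is sharp for exact coefficients.

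As in [GN01], all of these results assume that $\varepsilon_m$ stays bounded away from $1$. We use this assumption only once, to control $a_m^2$ by the decrease of $\|f_m\|^2$, and we make no claim about sequences with $\sup_m\varepsilon_m=1$.
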